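# Iterative Reweighted Recovery From Exactly $K$ Measurements for Gaussian Blocks of Sufficiently Large Fixed Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal whose $K$ non-zero entries have a joint density cannot be recovered from fewer than $K$ linear measurements. We show that efficient algorithms can meet this bound exactly, although with $K$ measurements every candidate support fits the data. We consider i.i.d. Gaussian measurements of a real signal with $L\to\infty$ known blocks of fixed length $d$, a fraction $\rho$ of which are non-zero with i.i.d. Gaussian entries. For $d\ge d_0(\rho)$, an iterative reweighted $\ell_2/\ell_1$ algorithm started at the standard $\ell_2/\ell_1$ solution recovers the signal with high probability from $K$ noiseless measurements, in $O(\log L)$ iterations. With a message-passing start, the same holds for $d\ge3$ under an explicit condition on $(d,\rho)$, satisfied for instance when $d\ge16$ and $\rho\ge1/6$. Under this condition, a least-squares variant finds the exact support in polynomial time from $K-L^{1-p}$ measurements, for every $p>2/d$. Conversely, no decoder finds the support from $K-L^{1-2/d}$ measurements, and for $d\le2$ none finds it from $K$.**

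***Index Terms*—Block sparsity, compressed sensing, iterative reweighting, support recovery, Wu–Verdú limit.**

## I. Introduction

Compressed sensing seeks a vector $\bar x\in\mathbb R^N$ with $K$ non-zero entries from $M<N$ measurements $y=A\bar x$. If the non-zero entries have a joint density, then $M\ge K$ is necessary even when their positions are known. Exhaustive search succeeds with $K+1$ Gaussian measurements [1]. When $K/N\to\rho$, the best possible rate $M/N$ is therefore $\rho$, the Wu–Verdú limit [2]. Spatially coupled matrices with approximate message passing (AMP) achieve vanishing normalized error at every rate strictly above $\rho$ [3], [4].

For i.i.d. Gaussian matrices, block sparsity narrows the gap between efficient algorithms and this limit. Suppose the non-zero entries fill $P$ of $L$ blocks of length $d$. Standard $\ell_2/\ell_1$ minimization [5] needs rate $2\rho-\rho^2$ even as $d\to\infty$ [6], [7]. James–Stein AMP needs rate $\rho+O(1/d)$, which exceeds $\rho$ at every finite $d$ [7]. Replica and state evolution calculations for Gaussian blocks also show the benefit of long blocks [8], [9]. Such calculations concern normalized errors, and cannot distinguish $K$ from $K+o(N)$ measurements.

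Zeinalkhani and Banihashemi [10] adapted reweighted $\ell_1$ minimization [11] and iterative support detection [12] to blocks. Their theorems treat a single step with prescribed weights, but their simulations suggest much more. At $\rho=1/4$ and $d=16$, their algorithm performs essentially at the limit. For $d=32$, they report a success rate of $0.97$ with $M=K=256$. Sparsity alone cannot explain this, because at $M=K$ each of the $\binom LP$ supports fits $y$ exactly. They close by calling for the study of other reweighting rules.

We prove that, for a suitable rule, recovery at $M=K$ persists as $L\to\infty$ with $d$ and $\rho$ fixed. For their Gaussian signal model we obtain the following.

1. For $d\ge d_0(\rho)$, a sequence of $O(\log L)$ weighted $\ell_2/\ell_1$ programs, the first of them unweighted, recovers the signal from exactly $K$ noiseless measurements.
2. With an AMP start, the same holds for $d\ge3$ under an explicit scalar condition. The condition covers the block lengths and sparsity ratio of both experiments above.
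3. Under that condition, the exact support can be found in polynomial time with fewer than $K$ measurements. A deficit $K-M=L^{1-p}$ is tolerated for every $p>2/d$.
4. The exponent $2/d$ and the restriction $d\ge3$ cannot be improved by any decoder. As $\rho\to0$, the block length required in item 2 is optimal up to a constant factor.

The difficulty is that the columns of $A$ on the true support form a square, badly conditioned matrix. We show that a support estimate with $\varepsilon L$ mistakes still gives a reconstruction whose error is about $\sqrt\varepsilon$ per block and is well spread. Only about $\varepsilon^{d/2}L$ true blocks are that small. For $d>2$, the number of mistakes therefore contracts until none remain.

To our knowledge, earlier efficient methods that operate at or below $K+O(1)$ Gaussian measurements rely on discrete amplitudes. Examples are lattice reduction [13] and binary detection in square systems [14]. Related guarantees for jointly sparse vectors [15], [16] need a number of snapshots, the analogue of $d$, that grows with the dimension.

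Several of our ingredients are known. Two-level weights appear in [10] and [17]. Our dual certificate is a regularized form of the least-squares certificate of [18], and our least-squares step resembles the linear step of vector AMP [19]. The converse uses the device of hiding a weakest component, as in [20].

Section II fixes the notation, and Section III states the results that we quote. Section IV presents the algorithms and analyzes them from an approximate start. Section V supplies that start for Gaussian blocks and proves the converse. Section VI concludes.

## II. Basic Notations and Definitions

All vectors are real, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We have $N=Ld$ and $\bar x=(\bar u_1,\dots,\bar u_L)$ with $\bar u_i\in\mathbb R^d$. The support is $S=\{i:\bar u_i\ne0\}$, with $P=|S|$ and $K=Pd$.

For a set $Q$ of blocks, $x_Q$ and $A_Q$ denote the corresponding entries and columns, and $Q\triangle S$ is the symmetric difference. We write

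$$\|x\|_{[k]}=\max_{|I|\le k}\|x_I\|.$$

The matrix $A$ has i.i.d. $\mathcal N(0,1/M)$ entries. We observe $y=A\bar x+w$ with $w\sim\mathcal N(0,\sigma_n^2I)$, where $A$, $\bar x$ and $w$ are independent. Unless stated otherwise, $\sigma_n=0$. The decoder knows the block boundaries and $P$. Surplus measurements can be discarded, so we assume $M\le K$.

Throughout, $d$ is fixed, and *w.h.p.* means with probability tending to one as $L\to\infty$.

*Definition 1:* In the *Gaussian model*, $P/L\to\rho\in(0,1)$, the set $S$ is uniform among sets of size $P$, and the non-zero blocks are independent $\mathcal N(0,I_d/d)$.

Up to scale, this is Model I of [10] without its final normalization.

*Definition 2:* A signal is *$(\alpha,\Lambda)$-regular* if $P\ge L/\Lambda$, $\|\bar x\|^2\le\Lambda L$, and

$$|\{i\in S:\|\bar u_i\|\le t\}|\le\Lambda Lt^\alpha\qquad\text{for all }t>0.$$

## III. Background

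Weighted $\ell_2/\ell_1$ minimization is the convex program

$$\min_{x=(u_1,\dots,u_L)}\ \sum_{i=1}^L\omega_i\|u_i\|\quad\text{s.t. }Ax=y. \tag{1}$$

The standard program has all $\omega_i=1$. We use the following known results.

*Theorem 1 (Gordon [21]):* Fix $c>0$. Let $\Omega$ be a closed subset of the unit sphere with $\mathbb E\sup_{v\in\Omega}\langle h,v\rangle\le(1-c)\sqrt m$, where $h$ is standard Gaussian. Then a uniformly random subspace of codimension $m$ misses $\Omega$ with probability tending to one as $m\to\infty$.

*Theorem 2 (Szarek [22]):* Let $s_j$ be the $j$th smallest singular value of an $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. There are absolute constants $c,C>0$ such that, for $j\le n/2$,

$$\Pr(cj/n\le s_j\le Cj/n)\ge1-Ce^{-cj^2}.$$

*Theorem 3 (state evolution; a special case of [23, Sec. 7]):* Consider the Gaussian model with $M/N\to\rho$ and $\sigma_n\to0$. Let $u$ be zero with probability $1-\rho$ and $\mathcal N(0,I_d/d)$ otherwise, and let $g\sim\mathcal N(0,I_d/d)$ be independent of $u$. For Lipschitz maps $f_t:\mathbb R^d\to\mathbb R^d$, set

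$$E_0=\rho,\qquad E_{t+1}=\mathbb E\big\|f_t\big(u+\sqrt{E_t/\rho}\,g\big)-u\big\|^2,$$

and suppose these numbers are positive. For fixed $t$, the $t$th iterate $x^t$ of AMP with these blockwise denoisers satisfies $\|x^t-\bar x\|^2/L\to E_t$ in probability.

Finally, for standard Gaussian $g$ and non-zero $B\succeq0$, the inequalities of [24] give

$$\Pr\big(g^TBg>2\operatorname{tr}B+3r\|B\|\big)\le e^{-r},\qquad 
\Pr\big(g^TBg<\tfrac12\operatorname{tr}B\big)\le e^{-\operatorname{tr}B/(16\|B\|)}. \tag{2}$$

## IV. Iterative Reweighting at and Below the Limit

### A. The Algorithms

Both algorithms take a power of two $k_0$. The counter $k$ is a budget for the number of mistakes in the support estimate $Q$, and it is halved in each iteration.

---

**Algorithm 1: Reweighted $\ell_2/\ell_1$ minimization**

Inputs: $A$, $y$, $k_0$ and an initial set $Q$.

1) For $k=k_0,k_0/2,\dots,2$:
   - (a) Find any solution of (1) with $\omega_i=\sqrt{k/L}$ on $Q$ and $\omega_i=1$ elsewhere.
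   - (b) Replace $Q$ by the indices of the $P$ largest blocks of that solution.
2) Return a solution of (1) with $\omega_i=0$ on $Q$ and $\omega_i=1$ elsewhere.

---

**Algorithm 2: Least-squares variant**

Inputs: $A$, $y$, $k_0$, exponents $p,q$ and an initial vector $z$.

1) For $k=k_0,k_0/2,\dots,2$:
   - (a) If $k<k_0$, put $R=(A_QA_Q^T+(k/L)^{2p}I)^{-1}$ and
   $$z_Q=A_Q^TRy,\qquad z_{Q^c}=\frac{M}{\operatorname{tr}R}\,A_{Q^c}^TRy. \tag{3}$$
   - (b) Set $Q=\{i:\|z_i\|>(k/L)^q\}$.
2) Return $Q$.

---

### B. Small Singular Values and Support Detection

Fix $\alpha>2$, $\Lambda\ge1$, $0<p<1$ and $q>1/\alpha$, and let $\bar x$ be a deterministic $(\alpha,\Lambda)$-regular signal. The positive constants $c,C$ may change from line to line and depend only on these four parameters. A small constant $\varepsilon_0$ is chosen after them.

Let $k$ range over the powers of two up to $\varepsilon_0L$, and let $k_0$ be the largest. Write

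$$\varepsilon=k/L,\qquad \sigma=\varepsilon^p,\qquad\kappa=\varepsilon^q,\qquad \ell=kd\log(e/\varepsilon).$$

There are at most $e^\ell$ sets of at most $k$ blocks, and $\ell\ge\log L$. The ratio

$$\ell/(N\sigma)=\varepsilon^{1-p}\log(e/\varepsilon) \tag{4}$$

can be made as small as we wish by decreasing $\varepsilon_0$. Define

$$T_Q=(A_Q^TA_Q+\sigma^2I)^{-1},\qquad R_Q=(A_QA_Q^T+\sigma^2I)^{-1}.$$

*Lemma 1:* Let $K-NL^{-p}\le M\le K$. W.h.p., for all $k$ and all $Q$ with $|Q\triangle S|\le k$,

$$\operatorname{tr}T_Q\le CN/\sigma,\qquad\operatorname{tr}R_Q\ge cN/\sigma. \tag{5}$$

Moreover, fix such $k,Q$ and a unit vector $v$. Conditionally on any singular values of $A_Q$ that satisfy (5),

$$v^TT_Qv\le C/\sigma \tag{6}$$

except with probability $2e^{-cN\sigma}$.

*Proof:* Complete $A_S$ to a $K\times K$ matrix $G$ with independent rows of the same law. By Theorem 2, w.h.p. $cj/N\le s_j(G)\le Cj/N$ for all $NL^{-p}\le j\le K/2$.

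We obtain $A_Q$ from $G$ by deleting at most $N\sigma$ rows and adding or deleting at most $kd\le N\sigma$ columns. By interlacing, each operation changes by at most one the number of eigenvalues of either Gram matrix below any given level.

Hence, for $j\ge6N\sigma$, the $j$th smallest eigenvalue of $A_Q^TA_Q$ is at least $(cj/N)^2$. This gives

$$\operatorname{tr}T_Q\le 6N/\sigma+\sum_{j\ge6N\sigma}\Big(\frac{N}{cj}\Big)^2\le CN/\sigma.$$

Taking $j=\lceil3N\sigma\rceil$ shows that $A_QA_Q^T$ has at least $N\sigma$ eigenvalues below $C\sigma^2$. This proves (5).

Given the singular values, the eigenvectors of $T_Q$ are uniformly distributed. So $v^TT_Qv$ has the law of $g^TT_Qg/\|g\|^2$ for an independent standard Gaussian $g$ of dimension at least $cN$. Apply (2) with $r=N\sigma$ and $\|T_Q\|\le\sigma^{-2}$. ■

Below, failure probabilities for a fixed set are computed under this conditioning. Since (5) holds w.h.p. for all sets at once, these probabilities can be added in a union bound.

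*Lemma 2:* Suppose $z_i=c_i\bar u_i+n_i$, with all $c_i\ge1/2$ and

$$\|n\|_{[k]}^2\le k\kappa^2/8. \tag{7}$$

Then $Q'=\{i:\|z_i\|>\kappa\}$ satisfies $|Q'\triangle S|<k/4$ and $\|\bar x_{S\setminus Q'}\|^2\le4k\kappa^2$. The set $Q''$ of the $P$ largest blocks of $z$ satisfies $|Q''\triangle S|<k/2$.

*Proof:* Let $O=\{i:\|n_i\|>\kappa\}$. By (7), $O$ has no subset of size $k$. Hence $\|n_O\|^2\le k\kappa^2/8$ and $|O|\le k/8$.

The set $W=\{i\in S:\|\bar u_i\|\le4\kappa\}$ has size at most $\Lambda4^\alpha L\varepsilon^{q\alpha}$, which is less than $k/8$ because $q\alpha>1$.

We have $Q'\setminus S\subseteq O$. If $i\in S\setminus(Q'\cup W)$, then

$$\|n_i\|\ge\|\bar u_i\|/2-\kappa>\|\bar u_i\|/4>\kappa.$$

Therefore $Q'\triangle S\subseteq O\cup W$, and $\|\bar x_{S\setminus Q'}\|^2\le16\|n_O\|^2+16\kappa^2|W|\le4k\kappa^2$.

Finally, $Q'$ and $Q''$ are nested, so $|Q'\triangle Q''|=\big||Q'|-P\big|\le|Q'\triangle S|$. Thus $|Q''\triangle S|\le2|Q'\triangle S|$. ■

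### C. Exact Recovery From $K$ Measurements

*Theorem 4:* For $\alpha>2$ and $\Lambda\ge1$, there is $\varepsilon_0=\varepsilon_0(\alpha,\Lambda)>0$ with the following property. Let $d\ge2$, $M=K$ and $\sigma_n=0$, and let $\bar x$ be $(\alpha,\Lambda)$-regular. Then w.h.p. Algorithm 1 returns $\bar x$ from every initial set with $|Q\triangle S|<k_0$.

The initial set may thus contain a constant fraction of mistakes, chosen with knowledge of $A$ and $y$. Also, $\varepsilon_0$ does not depend on $d$.

For the proof, fix $1/\alpha<q<1/2$ and $1/2+q<p<1$. Let $\theta$ have blocks $\bar u_i/\|\bar u_i\|$ on $S$ and zero elsewhere. For a vector $\eta$, put

$$t_i=\|\eta_i-\langle\theta_i,\eta_i\rangle\theta_i\|,\qquad b=\sum_{i\notin S}\|\eta_i\|.$$

We need two null space properties.

*Lemma 3:* Let $M=K$ and $d\ge2$. W.h.p., for all $k$ and all $\eta\in\ker A$,

$$\|\eta\|_{[k]}+\frac{|\langle\theta,\eta\rangle|}{\sqrt L}\le C\sqrt\sigma\,\|\eta\|+\frac{b}{2\sqrt k}, \tag{8}$$

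$$\sum_{i=1}^Lt_i\ge\max\{c,\,1-C/\sqrt d\}\sqrt P\,\|\eta\|. \tag{9}$$

*Proof of (8):* Fix a set $I$ of $k$ blocks and a unit vector $v$ supported on $I$. We also allow $I=\emptyset$ with $v=\theta/\sqrt P$. Put

$$U=S\cup I,\qquad\lambda=A_UT_Uv,\qquad h=A_{U^c}^T\lambda.$$

Since $A_U^T\lambda=v-\sigma^2T_Uv$, every $\eta\in\ker A$ satisfies

$$\langle v,\eta\rangle=\langle\sigma^2T_Uv,\eta_U\rangle-\langle h,\eta_{U^c}\rangle.$$

By (6), $\|\sigma^2T_Uv\|^2\le\sigma^2v^TT_Uv\le C\sigma$ and $\|\lambda\|^2\le v^TT_Uv\le C/\sigma$.

Given $A_U$, the entries of $h$ are i.i.d. $\mathcal N(0,\|\lambda\|^2/M)$. Apply (2) with $r=6\ell$ to every set of at most $k$ blocks. By (4), except with total probability $3e^{-5\ell}$, both (6) and

$$\|h\|_{[k]}^2\le C\ell/(N\sigma)\le1/144$$

hold. Outside its $k$ largest blocks, every block of $h$ then has norm at most $1/(12\sqrt k)$. Consequently

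$$|\langle v,\eta\rangle|\le C\sqrt\sigma\|\eta\|+\tfrac1{12}\|\eta\|_{[k]}+\frac{b}{12\sqrt k}. \tag{10}$$

Let $v$ range over a $1/2$-net of each unit sphere, with at most $5^{kd}\le e^{2\ell}$ points per set $I$. There are at most $e^{3\ell}+1$ pairs $(I,v)$ for each of the $O(\log L)$ values of $k$. So w.h.p. (10) holds for all of them. The left side of (8) is then at most three times the right side of (10), and rearranging proves (8).

*Proof of (9):* Let $h$ now be standard Gaussian and let $a\ge1$. For a unit vector with $\sum t_i\le\beta\sqrt P$,

$$\langle h,\eta\rangle\le\Big(\sum_{i\in S}\langle h_i,\theta_i\rangle^2\Big)^{1/2}+a\beta\sqrt K+\Big(\sum_i(\|h_i\|-a\sqrt d)_+^2\Big)^{1/2}.$$

By Gaussian concentration and $L\le\Lambda K/d$, the right side has expectation at most

$$\sqrt K\Big(d^{-1/2}+a\beta+\sqrt{2\Lambda/d}\;e^{-(a-1)^2d/4}\Big).$$

The bracket is below one for all $d\ge2$ if $a=a(\Lambda)$ is large and $\beta=1/(10a)$. It is also below one for $a=1$ and $\beta=1-(2+\sqrt{2\Lambda})/\sqrt d$. Theorem 1 gives (9). ■

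*Proof of Theorem 4:* Assume (8) and (9). Suppose $|Q\triangle S|<k$, and let $\hat x=\bar x+\eta$, with blocks $\hat u_i$, be the solution in Step 1(a). We show that $\eta$ satisfies (7).

*Consequence of optimality:* The objective at $\hat x$ is at most that at $\bar x$. Using $S$ in place of $Q$ to define the weights changes the difference of these values by at most $\sqrt k\|\eta\|_{[k]}$. Hence

$$b+\sqrt\varepsilon\,\big(\langle\theta,\eta\rangle+D\big)\le\sqrt k\,\|\eta\|_{[k]},\qquad D=\sum_{i\in S}\big(\|\hat u_i\|-\langle\theta_i,\hat u_i\rangle\big)\ge0.$$

By (8), $b/2+\sqrt\varepsilon D\le C\sqrt{k\sigma}\|\eta\|$. Using (8) once more, we get

$$b\le C\sqrt{k\sigma}\|\eta\|,\qquad D\le C\sqrt{L\sigma}\|\eta\|,\qquad\|\eta\|_{[k]}\le C\sqrt\sigma\|\eta\|. \tag{11}$$

*Upper bound on $\|\eta\|$:* For small $\varepsilon_0$, (9) and the bound on $b$ give $\sum_{i\in S}t_i\ge c\sqrt L\|\eta\|$. For $i\in S$,

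$$t_i^2=\|\hat u_i\|^2-\langle\theta_i,\hat u_i\rangle^2\le2\|\hat u_i\|\big(\|\hat u_i\|-\langle\theta_i,\hat u_i\rangle\big).$$

By the Cauchy–Schwarz inequality and (11),

$$cL\|\eta\|^2\le2D\sum_{i\in S}\|\hat u_i\|\le CL\sqrt\sigma\,\|\eta\|\big(\sqrt L+\|\eta\|\big).$$

Since $\sigma$ is small, $\|\eta\|\le C\sqrt{L\sigma}$.

*Contraction:* Now (11) and $2p-1>2q$ give

$$\|\eta\|_{[k]}^2\le CL\sigma^2=Ck\varepsilon^{2p-1}\le k\kappa^2/8.$$

By Lemma 2, the next set has fewer than $k/2$ mistakes. After the iteration with $k=2$, we have $Q=S$. The last program then has value zero, and its only solution is $\bar x$ because $A_S$ is almost surely invertible. ■

The proof needs the weight on $Q$ to be positive, since that is what controls $D$. This agrees with the observation in [10] that a small positive weight on a known support performs better than weight zero.

### D. Support Recovery From Fewer Than $K$ Measurements

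In this subsection the constants may also depend on $d$.

*Theorem 5:* Let $d\ge1$, $q>1/\alpha$ and $2q<p<1/2+q$. There is $\varepsilon_0>0$ with the following property. Let $\bar x$ be $(\alpha,\Lambda)$-regular, $K-NL^{-p}\le M\le K$ and $\sigma_n\le L^{-p}$. Then w.h.p. Algorithm 2 returns $S$ from every initial vector with

$$\|z-\bar x\|^2\le(\varepsilon_0/2)^{1+2q}L/8.$$

*Proof:* Define the deterministic family

$$\mathcal Q_k=\{Q:\ |Q\triangle S|<k,\ \ \|\bar x_{Q^c}\|^2\le L\sigma^2\}.$$

Since $1+2q>2p$, we have $4k\kappa^2\le L(\varepsilon/2)^{2p}$. So whenever $z$ satisfies the hypothesis of Lemma 2, Step 1(b) produces a member of $\mathcal Q_{k/2}$. The initial vector satisfies that hypothesis at $k_0$, and $\mathcal Q_1=\{S\}$. It therefore suffices to show that, w.h.p., the vector (3) satisfies it for all $k$ and all $Q\in\mathcal Q_k$.

Fix $k$, $Q\in\mathcal Q_k$ and a set $I$ of $k$ blocks. Write $T=T_Q$ and $R=R_Q$, and condition on singular values satisfying (5).

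*Norm bounds:* The vector $\xi=A_{Q^c}\bar x_{Q^c}+w$ is independent of $A_Q$ and has i.i.d. Gaussian entries of variance at most $C\sigma^2$. We have

$$z_Q-\bar x_Q=-\sigma^2T\bar x_Q+TA_Q^T\xi,\qquad Ry=A_QT\bar x_Q+R\xi.$$

By (6), $\bar x_Q^TT\bar x_Q\le CL/\sigma$. This quantity bounds both $\sigma^2\|T\bar x_Q\|^2$ and $\|A_QT\bar x_Q\|^2$.

For the terms in $\xi$, the matrix $A_QT^2A_Q^T$ has trace at most $\operatorname{tr}T$ and norm at most $\sigma^{-2}$. Also, $R^2\preceq\sigma^{-2}R$. Apply (2) with $r=N\sigma$, and use (5). Except with probability $Ce^{-cN\sigma}$,

$$\|z_Q-\bar x_Q\|^2\le CL\sigma,\qquad\|Ry\|^2+\|Ry_0\|^2\le C\operatorname{tr}R, \tag{12}$$

where $y_0=A_Q\bar x_Q+w$ is treated in the same way as $y$.

*Blocks in $Q$:* Write $z_Q=c_1\bar x_Q+n_Q$ with $n_Q\perp\bar x_Q$. Regularity gives $\|\bar x\|^2\ge cL$, and hence $\|\bar x_Q\|^2\ge cL$. By (12), $|c_1-1|\le C\sqrt\sigma\le1/2$.

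Replace $A_Q$ by $A_QO^T$, where $O$ is orthogonal and fixes $\bar x_Q$. This preserves $y$, $R$ and the conditional law of $A$, and it maps $n_Q$ to $On_Q$. The direction of $n_Q$ is therefore uniform in $\bar x_Q^\perp$. Represent it as a normalized Gaussian vector and apply (2). Except with probability $e^{-3\ell}+e^{-cN}$,

$$\|n_{I\cap Q}\|^2\le C(\ell/N)\|n_Q\|^2\le C\sigma\ell.$$

*Blocks outside $Q$:* We may assume $Q^c\neq\emptyset$. Choose a unit vector $v$ with $\bar x_{Q^c}=\|\bar x_{Q^c}\|v$, and put $g=\sqrt M A_{Q^c}v$. Then $z_{Q^c}=c_2\bar x_{Q^c}+n_{Q^c}$, where

$$c_2=\frac{g^TRg}{\operatorname{tr}R},\qquad 
n_{Q^c}=\frac{\sqrt M\,g^TRy_0}{\operatorname{tr}R}\,v+\frac{M}{\operatorname{tr}R}(I-vv^T)A_{Q^c}^TRy.$$

The standard Gaussian vector $g$ is independent of $(A_Q,w)$. By (2) and (5), $c_2\ge1/2$ except with probability $e^{-cN\sigma}$.

The first term of $n_{Q^c}$ is centered Gaussian given $(A_Q,w)$. The second is centered Gaussian given $(A_Q,w,g)$. By (12) and (5), both covariances have norm at most $CM/\operatorname{tr}R\le C\sigma$. Thus $\|n_{I\setminus Q}\|^2\le C\sigma\ell$ except with probability $2e^{-3\ell}$.

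*Union bound:* By (4), the total failure probability for $(Q,I)$ is at most $Ce^{-3\ell}$. There are at most $e^{2\ell}$ pairs for each $k$, and $e^{-\ell}\le1/L$. So w.h.p., for all $k$ and $Q\in\mathcal Q_k$, we have $c_1,c_2\ge1/2$ and

$$\|n\|_{[k]}^2\le Ck\varepsilon^p\log(e/\varepsilon)\le k\kappa^2/8,$$

where the last step uses $p>2q$. ■

## V. Results for Gaussian Blocks

### A. Recovery With No A Priori Information

With $W\sim\chi^2_{d+2}$, define

$$\Psi(\gamma)=\gamma^2\,\mathbb E\Big[\Big(1+\frac{\rho}{1-\rho}(1+\gamma)^{-d/2}e^{\gamma W/2}\Big)^{-1}\Big].$$

Our condition for the AMP start is

$$d\ge3\quad\text{and}\quad\Psi(\gamma)<1\ \text{ for all }\gamma\ge1. \tag{13}$$

*Theorem 6:* In the Gaussian model, the following statements hold w.h.p. The constants $\varepsilon_0,p,q$ and the number of AMP iterations are chosen independently of $L$.

(a) There is $d_0(\rho)$ such that, for $d\ge d_0(\rho)$, $M=K$ and $\sigma_n=0$, Algorithm 1 returns $\bar x$ when started from the $P$ largest blocks of a standard $\ell_2/\ell_1$ solution.

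(b) If (13) holds, $M=K$ and $\sigma_n=0$, Algorithm 1 returns $\bar x$ when started from the $P$ largest blocks of the AMP estimate with posterior-mean denoisers.

(c) Suppose (13) holds and $p_0>2/d$. If $M\ge K-L^{1-p_0}$ and $\sigma_n\le L^{-p_0}$, this AMP followed by Algorithm 2 returns $S$ in $O(N^3\log N)$ arithmetic operations. When $M=K$ and $\sigma_n=0$, one more linear system gives $\bar x$.

*Proof:* We verify regularity and then analyze the two starting points.

*Regularity:* Fix $2<\alpha<d$. A Chernoff bound gives, for a non-zero block,

$$\Pr(\|\bar u_i\|\le t)\le\min\{1,(\sqrt e\,t)^d\}\le(\sqrt e\,t)^\alpha.$$

Let $F$ be the empirical distribution function of the non-zero block norms, and fix $t_0>0$. By the Glivenko–Cantelli theorem, w.h.p. $F(t)\le(e^{\alpha/2}+1)t^\alpha$ for all $t\ge t_0$.

By Markov's inequality, $F(t)\le(t/2)^\alpha$ at all points $t=2^{-j}t_0$, except with probability $O(t_0^{d-\alpha})$. In that case $F(t)\le t^\alpha$ for all $t\le t_0$. Letting $t_0\to0$ shows that $\bar x$ is w.h.p. $(\alpha,\Lambda)$-regular with $\Lambda=\max\{e^{\alpha/2}+1,2/\rho\}$.

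*Part (a):* Take $\alpha=3$ and $d\ge4$, so that $\varepsilon_0$ in Theorem 4 depends only on $\rho$. Put $\zeta=d^{-1/2}$, and let $O(\cdot)$ hide constants depending only on $\rho$. It suffices to show that, for large $d$, the initial set has $O(\zeta L)$ mistakes w.h.p. We compare upper and lower bounds on the optimal value, using Gordon's theorem as in [6]. Set

$$\varphi(u)=\sqrt{1-\rho}\,\big(\sqrt{u+1-\rho}-\sqrt{1-\rho}\big),\qquad m=\varphi(\rho),\qquad V=\sqrt{\rho^2-m^2}.$$

By duality, the optimal value is the maximum of $\langle g,\bar x\rangle$ over vectors $g$ in the row space of $A$ with all $\|g_i\|\le1$. Let $g_S^\perp$ be the component of $g_S$ orthogonal to $\bar x_S$. For any vector $h$,

$$\langle h,g\rangle\le\frac{|\langle h,\bar x\rangle|}{\|\bar x\|}\|g\|+\|h_S\|\,\|g_S^\perp\|+\|h_{S^c}\|\,\|g_{S^c}\|.$$

The row space has codimension $N-K$. So Theorem 1 shows that, w.h.p., all its vectors satisfy

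$$\sqrt\rho\,\|g_S^\perp\|+\sqrt{1-\rho}\,\|g_{S^c}\|\ge\big(\sqrt{1-\rho}-o(1)\big)\|g\|.$$

For dual feasible $g$, put $u=\|g_S\|^2/L\le\rho+o(1)$. We also have $\|g_{S^c}\|^2/L\le1-\rho+o(1)$. Since $\sqrt{u+s^2}-s$ decreases in $s$, it follows that $\sqrt{\rho/L}\,\|g_S^\perp\|\ge\varphi(u)-o(1)$. Using $\|\bar x\|^2/L\to\rho$, we obtain

$$(\langle g,\bar x\rangle/L)^2\le\rho u-\varphi(u)^2+o(1)\le V^2+o(1).$$

The last step holds because $(\varphi^2)'\le1-\sqrt{1-\rho}\le\rho$ on $[0,\rho]$. Thus a solution $\hat x=\bar x+\eta$ satisfies

$$\sum_i\|\hat u_i\|\le(V+o(1))L. \tag{14}$$

For the lower bound, put $a_i=\|\bar u_i\|$ and $\tau=\|\eta\|/\sqrt P$. W.h.p. $\sum_{i\in S}(a_i-1)^2=O(\zeta^2L)$. By (9), $\sum t_i\ge(1-O(\zeta))P\tau$. Since $t_i\le\|\hat u_i\|$ and $V<\rho$, (14) gives $\tau\le2$.

Define $e_i=\sqrt{a_i^2+\tau^2}-\|\hat u_i\|$. The planar vector $(\langle\theta_i,\hat u_i\rangle,t_i)$ has norm $\|\hat u_i\|$, and its squared distance from $(a_i,\tau)$ is $\|\eta_i\|^2-2\tau t_i+\tau^2$. By the triangle inequality,

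$$\frac1L\sum_ie_i^2\le\frac1L\Big(P\tau^2-2\tau\sum_it_i+L\tau^2\Big)\le(1-\rho)\tau^2+O(\zeta).$$

On the other hand, $V+m\tau\le\rho\sqrt{1+\tau^2}$ by the Cauchy–Schwarz inequality, and $m+1-\rho=\sqrt{1-\rho}$. So (14) gives

$$\bar e:=\frac1L\sum_ie_i\ge\rho\sqrt{1+\tau^2}+(1-\rho)\tau-V-O(\zeta)\ge\sqrt{1-\rho}\,\tau-O(\zeta).$$

The empirical variance of the $e_i$ is therefore $O(\zeta)$. For all but $O(\zeta L)$ indices, $\|\hat u_i\|+\bar e$ is within $1/10$ of $\sqrt{1+\tau^2}$ if $i\in S$, and within $1/10$ of $\tau$ otherwise. These two levels differ by at least $\sqrt5-2>1/5$. Hence some threshold misclassifies only $O(\zeta L)$ blocks. As in Lemma 2, choosing the $P$ largest blocks at most doubles this number.

*Parts (b) and (c):* For the observation $v=u+g/\sqrt\gamma$ in Theorem 3, let $\pi(v)$ be the posterior probability that $u\ne0$. Put $X=d\gamma\|v\|^2/(1+\gamma)$, which is $\chi^2_d$ given $u\ne0$. Then

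$$\frac{\pi}{1-\pi}=\frac{\rho}{1-\rho}(1+\gamma)^{-d/2}e^{\gamma X/2}.$$

The posterior mean $\gamma\pi(v)v/(1+\gamma)$ is Lipschitz. Its mean squared error is

$$\frac{\rho}{1+\gamma}+\frac{\rho\gamma}{d(1+\gamma)}\,\mathbb E\big[(1-\pi)X\mid u\ne0\big]=\frac\rho\gamma\cdot\frac{\gamma+\Psi(\gamma)}{\gamma+1},$$

where we used $\mathbb E[Xf(X)]=d\,\mathbb Ef(W)$ for $X\sim\chi_d^2$. With $\gamma_t=\rho/E_t$, state evolution becomes

$$\gamma_0=1,\qquad\gamma_{t+1}=\gamma_t\,\frac{\gamma_t+1}{\gamma_t+\Psi(\gamma_t)}.$$

Under (13) this sequence increases, and by continuity it has no finite limit. So $E_t\to0$, and a fixed number of iterations brings $\|x^t-\bar x\|^2/L$ below any given positive constant w.h.p.

Lemma 2 and Theorem 4 now give (b). For (c), choose $\alpha<d$, $q$ and $p$ with $2/\alpha<2q<p<\min\{p_0,1/2+q\}$. This is possible because $d\ge3$ and $p_0>2/d$. Then apply Theorem 5. ■

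*Proposition 1:* Condition (13) holds in each of the following cases:

- (i) $d\ge16$ and $\rho\ge1/6$;
- (ii) $d\ge\max\{36,\,17\log(1/\rho)\}$;
- (iii) $d\ge3$ and $\rho/(1-\rho)>3^{6+d/2}$.

*Proof:* Put $r=\rho/(1-\rho)$ and $v=1+\gamma^2/(4+4\gamma)$. From $(1+z)^{-1}\le1/(2\sqrt z)$ and the moment generating function of $W$,

$$\Psi(\gamma)\le r^{-1/2}\frac{\gamma^2}{2+\gamma}\,v^{-d/4}\le4r^{-1/2}(v-1)v^{-d/4}.$$

In case (i), $(v-1)v^{-4}\le27/256$ gives $\Psi\le27\sqrt5/64<1$.

In case (ii), $\gamma\ge1$ implies $v\ge9/8$, where the last bound decreases in $v$. Hence $\Psi\le\frac12\rho^{-1/2}(8/9)^{d/4}<1$.

In case (iii), use $(1+z)^{-1}\le z^{-1/3}$ instead:

$$\Psi(\gamma)\le r^{-1/3}\gamma^2(1+\gamma)^{d/6}(1+\gamma/3)^{-d/2-1}\le r^{-1/3}3^{2+d/6}<1.\qquad■$$

### B. Limits for All Decoders

Let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

*Theorem 7:* In the noiseless Gaussian model, every decoder obeys the following, regardless of its running time.

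(a) If $M<K$, it returns $\bar x$ with probability zero.

(b) If $d\ge3$ and $M\le K-L^{1-2/d}$, or if $d\le2$ and $M\le K$, it returns $S$ with probability tending to zero.

(c) If $M\le K$, it returns $S$ with probability at most $\rho d/(2H(\rho))+o(1)$.

*Proof:* Rescale the non-zero entries to unit variance. Part (a) is the standard dimension count: given $(A,S,y)$, the signal is a non-degenerate Gaussian on an affine space of positive dimension.

*Part (b):* Measurements can be discarded, so take $M$ as large as permitted. Put $s^2=L^{-2/d}\sqrt{\log L}$. Modify the model by choosing $J$ uniformly in $S$ and multiplying $\bar u_J$ by $s$.

The likelihood ratio of the modified signal law to the original is an average of $P$ independent terms with mean one, each at most $s^{-d}$. Its variance is at most $1/(Ps^d)\to0$. The two laws are thus $o(1)$ apart in total variation, and we may work with the modified one.

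Reveal $S_0=S\setminus\{J\}$ to the decoder, and put $B=A_{S_0}$. Then $J$ is uniform on $L-P+1$ indices. Given $(A,S_0,J)$, the vector $y$ is centered Gaussian with covariance $\Sigma_J=BB^T+s^2A_JA_J^T$. The mean of this matrix over $A_J$ is $\Sigma_0=BB^T+\mu I$, where $\mu=s^2d/M$. Bounding mutual information by the average divergence from $\mathcal N(0,\Sigma_0)$ gives

$$\mathcal I:=I(J;y\mid A,S_0)\le\tfrac12\,\mathbb E\log\frac{\det\Sigma_0}{\det\Sigma_J}.$$

*Case 1: $d\ge3$.* Since $\Sigma_J\succeq BB^T$, the formula for the inverse Wishart mean gives

$$2\mathcal I\le\mu\,\mathbb E\operatorname{tr}(BB^T)^{-1}=\frac{s^2dM}{K-M-d-1}=O(\sqrt{\log L}).$$

*Case 2: $d\le2$ and $M=K$.* Projecting $\sqrt MA_J$ onto the orthogonal complement of the range of $B$ gives a standard Gaussian $d\times d$ matrix $G$, and

$$\frac{\det\Sigma_0}{\det\Sigma_J}=\frac{d^d\det\big(I+\mu(B^TB)^{-1}\big)}{(\det G)^2}.$$

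Each diagonal entry of $(B^TB)^{-1}$ has the law of $M/\chi^2_{d+1}$. By Hadamard's inequality,

$$2\mathcal I\le O(1)+M\,\mathbb E\log\big(1+s^2d/\chi^2_{d+1}\big).$$

For $d=2$, the last term is at most $2Ms^2=O(\sqrt{\log L})$. For $d=1$, the bound $\log(1+z)\le\frac43z^{3/4}$ makes it $O(Ms^{3/2})=o(1)$.

In both cases, Fano's inequality bounds the success probability by $(\mathcal I+\log2)/\log(L-P+1)\to0$.

*Part (c):* Take $M=K$. Each entry of $y$ has unit variance, so the Gaussian entropy bound gives

$$I(S;y\mid A)\le-\tfrac12\,\mathbb E\log\det(A_SA_S^T)=-\tfrac12\sum_{j=1}^K\mathbb E\log(\chi_j^2/K)=K/2+O(\log K).$$

Since $\log\binom LP=LH(\rho)+o(L)$, Fano's inequality completes the proof. ■

Under (13), Theorems 6 and 7(a) show that the probability of exact recovery jumps from zero at $M=K-1$ to $1-o(1)$ at $M=K$. Theorems 6(c) and 7(b) identify $1-2/d$ as the critical exponent of the deficit for support recovery. By Theorem 7(c), recovery w.h.p. at $M=K$ requires $d\ge2\log(1/\rho)$, so Proposition 1(ii) has the right order as $\rho\to0$.

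## VI. Conclusion

For Gaussian blocks of sufficiently large fixed length and i.i.d. Gaussian measurements, iterative reweighted $\ell_2/\ell_1$ minimization attains the Wu–Verdú limit with no extra measurement. Three is the smallest block length at which this is possible for any sparsity ratio. Under condition (13), a polynomial-time algorithm also recovers the support below the limit, with the optimal exponent.

The results are asymptotic in $L$, and we have not optimized $d_0(\rho)$ or $\varepsilon_0$. They concern the two algorithms of Section IV, and we make no claim about the particular weight updates of [10]. When $d\ge3$ but (13) fails, the AMP recursion stalls at a positive error. By Theorem 4, efficient recovery from $K$ measurements in that region reduces to finding an estimate with sufficiently small constant normalized error.

## References

[1] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

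[2] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[4] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679, 2009.

[7] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

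[8] M. Vehkaperä, S. Chatterjee, and M. Skoglund, "Analysis of MMSE estimation for compressive sensing of block sparse signals," arXiv:1204.5707, 2012.

[9] G. Hannak, A. Perelli, N. Goertz, G. Matz, and M. E. Davies, "Performance analysis of approximate message passing for distributed compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[10] Z. Zeinalkhani and A. H. Banihashemi, "Iterative reweighted ℓ2/ℓ1 recovery algorithms for compressed sensing of block sparse signals," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[11] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted ℓ1 minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[12] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, 2010.

[13] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

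[14] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[15] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[16] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[17] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improved sparse recovery thresholds with two-step reweighted ℓ1 minimization," in *Proc. IEEE ISIT*, 2010.

[18] E. Candès and B. Recht, "Simple bounds for recovering low-complexity models," *Math. Program.*, vol. 141, 2013.

[19] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[20] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

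[21] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

[22] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.

[23] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, 2020; arXiv:1708.03950.

[24] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
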